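\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Nor}{Nor}

\begin{document}

\title{Oscillations Multiply the Activation Regions of ReLU Lyapunov Functions: Sharp Exponents for Identical Modes, Uncertain Frequencies, and Convex Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Enumeration-based verifiers certify a ReLU Lyapunov function by visiting each of its activation regions. We bound this work from below, at every width and depth, by the eigenvalues of the linearized system. Suppose the Jacobian at an interior equilibrium has $k$ oscillatory modes, with frequencies within a fixed factor of each other and frequency-to-decay ratios $Q_1,\dots,Q_k\ge2$. For fixed $k$, and up to a factor polylogarithmic in the largest ratio, we prove that every ReLU Lyapunov function has at least $Q_1\cdots Q_k$ activation regions in each of three cases: the modes are identical and have independent eigenvectors; the Jacobian is diagonalizable and the function tolerates a fixed relative change of each frequency; or the function is convex and the ratios are comparable. In fixed dimension, an explicit network attains the product over all lightly damped modes, although its number of affine pieces grows only like their \emph{sum}. Thus, already for $k$ identical linear oscillators, the least number of activation regions is essentially the $k$-th power of a sufficient number of affine pieces. The proofs rest on new lower bounds for triangulations of invariant polyhedra. The case of nonconvex functions for distinct, exactly known frequencies remains open.
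\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{tability} of a nonlinear system can be proved by training a neural network as a Lyapunov function and then verifying it. When the activations are ReLUs, the network is continuous and piecewise affine (CPA), so the verification splits into one problem for each polyhedral activation region. The Hyperlyve framework of Yarbrough et al.~\cite{hyperlyve} follows this plan for deep networks and exact smooth dynamics, and other exact enumerators appear in~\cite{rpm,gaines}. The running time of these tools is at least the number of regions. Their reach therefore depends on how few regions a valid network can have for the system at hand.

Converse theorems provide CPA Lyapunov functions for exponentially stable systems~\cite{giesl}. Lower bounds on certificate size are known for specially constructed families: Ahmadi and Jungers~\cite{ahmadi} treat polytopic and polynomial certificates for switched systems, and Zhao et al.~\cite{zhao} treat polynomial degree for nonlinear systems. For a given linear system, the classical obstruction is planar. A convex polygon that is invariant under a spiral with frequency-to-decay ratio $Q$ needs on the order of $Q$ sides, a fact that goes back to Dmitriev and Dynkin~\cite{dynkin}. Taking the maximum of one polygonal norm per mode gives a Lyapunov function with $\mathcal O(p+\sum_jQ_j)$ affine pieces in dimension $p$~\cite{kiendl,blanchini}. Measured in affine pieces, the costs of the modes at most add.

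However, an enumerator pays for activation patterns, and one affine piece can contain many of them~\cite{stargalla}. The definitions in~\cite{hyperlyve} identify the two notions, while its algorithm traverses patterns. One might hope that a deeper or better trained network would bring the number of patterns down to the number of pieces.

In the three settings described in the abstract, we show that no network does so: the costs of the modes multiply. The reason lies in the middle dimension. An invariant polyhedron for $k$ oscillators may have few facets, or few vertices, but in these settings its triangulations always have many $k$-dimensional simplices. A ReLU network must pay for faces of every dimension with activation regions. To the best of our knowledge, earlier lower bounds for a single linear system capture only one mode at a time.

Several tools come from other fields. For nonconvex polyhedra we use weighted Fekete points from pluripotential theory~\cite{bbw}, with spacing arguments in the spirit of~\cite{lev,bos}. For convex polytopes we use a signed curvature integral, which for equal frequencies is a weighted form of Kazarnovskii's pseudovolume~\cite{kaz}. The closest geometric statement that we know is the theorem of Lim and Weinberger~\cite{lim} on the number of simplices in triangulated lens spaces. It concerns an exact cyclic symmetry, whereas our polyhedra need not have any symmetry.

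\paragraph{Contributions} The results of this paper are:
\begin{itemize}
\item \textbf{A Product Law for Activation Regions:} For fixed $k$ and comparable frequencies, $k$ modes force $Q_1\cdots Q_k$ regions up to logarithms. This holds for all networks when the modes are identical and independent, for frequency-tolerant networks when the Jacobian is diagonalizable, and for convex networks when the $Q_j$ are comparable (Theorem~\ref{thm:main}).
\item \textbf{Complexity of Invariant Polyhedra:} Under the corresponding hypotheses, we prove the same exponents for every triangulation of an invariant polyhedron (Theorems~\ref{thm:fekete} and~\ref{thm:convex}). These statements do not involve networks.
\item \textbf{Matching Networks and a Separation:} Classical constructions show that the exponents are optimal (Proposition~\ref{prop:upper}). For $k$ identical oscillators, with $k$ fixed and $Q\to\infty$, the least number of activation regions is $Q^{k+o(1)}$, while $\mathcal O(kQ)$ affine pieces suffice (Corollary~\ref{cor:sep}).
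\end{itemize}

Section~\ref{sec:problem} states the problem and the main theorem. Section~\ref{sec:regions} reduces it to a question about invariant polyhedra, which Sections~\ref{sec:nonconvex} and~\ref{sec:convex} answer in the nonconvex and convex settings. Section~\ref{sec:sharp} completes the proof and gives the matching networks. Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max(0,t)$. The Euclidean norm and real inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, also on $\C^k=\R^{2k}$. A \emph{polyhedron} is a finite union of compact convex polytopes. A \emph{triangulation} of it is a finite geometric simplicial complex with that union. The Pfaffian is denoted $\Pf$. Positive constants $c_k$ and $c_{k,R}$ depend only on their subscripts and may change between statements.

\section{Problem Statement and Solution Overview}\label{sec:problem}
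This section fixes the class of systems and the measure of network complexity. We then state the main result and divide its proof into subproblems.

\subsection{Problem Statement}
We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\R^p .
\end{equation}

\begin{assumption}[Domain and Dynamics]\label{as:dyn}
The domain $\B\subset\R^p$ is a compact convex polytope with the origin in its interior. The field $f$ is $\mathcal C^1$, $f(0)=0$, and its Jacobian $A$ at the origin is Hurwitz.
\end{assumption}

A \emph{mode} is an eigenvalue $\lambda=-\delta+i\omega$ of $A$ with $\omega>0$, counted with algebraic multiplicity. Its \emph{ratio} is $\omega/\delta$, which for light damping is about the reciprocal of the damping ratio.

\begin{assumption}[Oscillatory Modes]\label{as:modes}
Among the modes of $A$ are $\lambda_j=-\delta_j+i\omega_j$, $j\in[k]$, with ratios $Q_j=\omega_j/\delta_j\ge2$ and with $\omega_j\le R\,\omega_l$ for all $j,l$. We put $Q=\max_jQ_j$ and $Q_{\min}=\min_jQ_j$.
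\end{assumption}

\begin{problem}[Region Complexity]\label{prob:main}
Under Assumptions~\ref{as:dyn} and~\ref{as:modes}, how many activation regions must a ReLU Lyapunov function for~\eqref{eq:sys} have?
\end{problem}

\subsection{Preliminaries}
A ReLU network has preactivations $g_1,\dots,g_N$, where $g_t$ is an affine function of $x$ and $\sigma(g_1),\dots,\sigma(g_{t-1})$. Its output $V$ is an affine function of $x$ and all $\sigma(g_t)$. This covers every feedforward architecture, with or without skip connections. The weights are arbitrary real numbers and need not be generic.

\begin{definition}[Activation Regions]\label{def:regions}
Start with the single cell $\B$. For $t=1,\dots,N$, the function $g_t$ is affine on each current cell; replace every cell on which it takes both signs by the two halves $\{g_t\ge0\}$ and $\{g_t\le0\}$. The final cells are the \emph{activation regions}, and $M$ is their number.
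\end{definition}

Thus $M$ counts the activation patterns that occur on open subsets of $\B$, and $M\le2^N$. Because each $g_t$ is continuous, the cells and their faces form a polytopal complex at every stage.

\begin{definition}[Weak Lyapunov Function]\label{def:lyap}
A network $V$ is a \emph{weak Lyapunov function} for~\eqref{eq:sys} if $V(0)=0$ and, for all $x\ne0$ in some neighborhood of the origin,
\[
V(x)>0,\qquad D_f^+V(x):=\limsup_{t\to0^+}\frac{V(x+tf(x))-V(x)}{t}\le0 .
\]
\end{definition}

This is the notion in~\cite{hyperlyve}, except that we require it only near the origin. Asking for less strengthens our lower bounds.

\begin{definition}[Frequency Tolerance]\label{def:tol}
Let $A$ be diagonalizable over $\C$, fix an eigenbasis closed under conjugation, and let $0<\gamma\le1$. Let $A^{(j)}$ be the real matrix with the same eigenbasis in which $\omega_j$ is replaced by $(1+\gamma)\omega_j$. A weak Lyapunov function for~\eqref{eq:sys} is \emph{$\gamma$-tolerant} if, for each $j\in[k]$, it is also a weak Lyapunov function for some $\mathcal C^1$ system with equilibrium $0$ and Jacobian $A^{(j)}$.
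\end{definition}

\begin{definition}[Invariant Polyhedron]
A polyhedron $K$ is \emph{invariant} under a matrix $A$ if the origin is an interior point of $K$ and $e^{tA}K\subset K$ for all $t\ge0$.
\end{definition}

\subsection{The Product Law}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:dyn} and~\ref{as:modes} hold. Let $V$ be a ReLU network with $M$ activation regions that is a weak Lyapunov function for~\eqref{eq:sys}.
\begin{enumerate}
\item[(a)] If $\lambda_1=\dots=\lambda_k$ and this eigenvalue has $k$ linearly independent eigenvectors, then
\[
M\ge c_k\,\frac{Q^k}{(\log Q)^{3k}} .
\]
\item[(b)] If $A$ is diagonalizable and $V$ is $\gamma$-tolerant, then
\[
M\ge c_k\Big(\frac{\gamma}{R}\Big)^k\,\frac{Q_1\cdots Q_k}{(\log Q)^{3k}} .
\]
\item[(c)] If $V$ is convex near the origin, then
\[
M\ge c_{k,R}\,\frac{Q_{\min}^k}{(\log Q_{\min})^{3k}} .
\]
\end{enumerate}
\end{theorem}

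The constants do not depend on $p$, on the nonlinear terms of $f$, or on the architecture and weights. No rate of decrease is required of $V$.

\noindent\textbf{Motivating Example.}
Consider $k$ equal pendula,
\[
\ddot\theta_j+2\zeta\dot\theta_j+\sin\theta_j=0,\qquad j\in[k],
\]
with small $\zeta>0$, so that $Q\approx1/\zeta$. Any coupling of second or higher order may be added. One pendulum is certified locally by a polygonal norm with about $Q$ sides. The sum of the $k$ norms has about $Q^k$ affine pieces. Their maximum has only about $kQ$ pieces, but its unit ball has about $Q^k$ vertices. Theorem~\ref{thm:main}(a) says that no other choice, convex or not, can be computed by a ReLU network with substantially fewer than $Q^k$ activation regions.

\subsection{Subproblems}

\begin{problem}\label{prob:reduce}
From a Lyapunov network with $M$ regions, produce an invariant polyhedron that has a triangulation with nearly linearly many simplices in $M$.
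\end{problem}

\begin{problem}\label{prob:poly}
Bound from below the number of simplices in a triangulation of an invariant polyhedron.
\end{problem}

Section~\ref{sec:regions} solves Problem~\ref{prob:reduce}. Sections~\ref{sec:nonconvex} and~\ref{sec:convex} solve Problem~\ref{prob:poly} in the cases needed for Theorem~\ref{thm:main}.

\section{From Activation Regions to Simplices}\label{sec:regions}
We first remove the nonlinear terms of $f$. We then count the faces of a sublevel set of $V$.

\subsection{Linearization}

\begin{lemma}\label{lem:lin}
Suppose Assumption~\ref{as:dyn} holds and $V$ is a weak Lyapunov function. There are a cube $U\subset\B$ and a level $c>0$, depending only on $V$ and $\B$, such that $K=\{x\in U:V(x)\le c\}$ lies in the interior of $U$ and is invariant under $A$. If $V$ is convex near the origin, then $K$ is convex.
\end{lemma}
\begin{proof}
On a small cube $U$ centered at the origin, $V$ agrees with a positively homogeneous CPA function $V_0$, which is positive away from the origin. Let $x$ be interior to a cone on which $V_0$ is linear, with gradient $a$. Then $\langle a,f(sx)\rangle\le0$ for small $s>0$. Dividing by $s$ and letting $s\to0$ gives $\langle a,Ax\rangle\le0$.

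Hence the Lipschitz function $V_0$ satisfies $\langle\nabla V_0(x),Ax\rangle\le0$ almost everywhere. By Fubini's theorem it is nonincreasing along almost every trajectory of $\dot x=Ax$, and by continuity along all of them. Choose $c$ so small that $\{V_0\le c\}$ lies in the interior of $U$. If $V$ is convex near the origin, then $V_0$ is convex.
\end{proof}

\subsection{Counting Faces}
A general polytopal complex can have polynomially more faces than cells. The next result shows that a ReLU complex in fixed dimension cannot.

\begin{proposition}\label{prop:flags}
Let $V$ have $M$ activation regions. Let $U\subset\B$ be a convex polytope, and suppose $K=\{x\in U:V(x)\le c\}$ contains the origin and lies in the interior of $U$. For every linear subspace $E$ of dimension $m\ge1$, the set $K\cap E$ has a triangulation with at most
\[
2^{m+2}M\,\big(2\log_2(2M)\big)^m
\]
simplices.
\end{proposition}
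\begin{proof}
Apply the procedure of Definition~\ref{def:regions} to $U_E=U\cap E$. Each resulting cell has an $m$-dimensional intersection with some activation region of $V$. Two cells cannot share such a region, because some $g_t$ has opposite strict signs on their interiors. So there are at most $M$ cells. Cut once more by $V-c$. This gives a complex with $M'\le2M$ cells, in which $K\cap E$ is a subcomplex disjoint from the relative boundary $\partial U_E$.

The cuts form a binary tree with $M'$ leaves. At each branching, call one child with at most half of the leaves \emph{light}. A path from the root passes through at most $\log_2M'$ light children. A facet not contained in $\partial U_E$ is shared by two cells and lies in the hyperplane that split their last common ancestor. Assign it to the cell on the light side. A cell has at most one facet in a given hyperplane, so it receives at most $\log_2M'$ facets.

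For a face $F$, let $\Phi_j(F)$ count the chains $F=F_0\supset\dots\supset F_j$ in which each face is a facet of the preceding one and $F_j\not\subset\partial U_E$. We claim that
\begin{equation}\label{eq:inj}
\Phi_j(F)\le\Phi_j(G)\quad\text{if $F$ is a facet of the cell $G$ and $0\le j<m$.}
\end{equation}
Given a chain in $F$, put $G_0=G$. Inductively, $F_l$ has codimension two in $G_{l-1}$, so it lies in exactly two facets of $G_{l-1}$. One is $F_{l-1}$; let $G_l$ be the other. Then $G_j\supset F_j$, so $(G_l)$ is counted by $\Phi_j(G)$. The relation $F_l=F_{l-1}\cap G_l$ recovers the original chain, which proves~\eqref{eq:inj}.

Apply~\eqref{eq:inj} to each facet and the cell that receives it. Summing over cells $G$ and facets $F\not\subset\partial U_E$,
\[
\sum_G\Phi_{j+1}(G)=2\sum_F\Phi_j(F)\le2\log_2M'\sum_G\Phi_j(G).
\]
Hence at most $M'(2\log_2M')^m$ maximal chains of faces end at a vertex outside $\partial U_E$. Each simplex of the barycentric subdivision of $K\cap E$ corresponds to a subchain of such a chain, and each maximal chain has at most $2^{m+1}$ subchains.
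\end{proof}

\section{Nonconvex Invariant Polyhedra}\label{sec:nonconvex}
In this section we prove the geometric theorem behind parts (a) and (b). We place many well-separated points near the polyhedron, each carrying a normal vector. On average the flow is almost orthogonal to these normals. Since the flow never points outward, this confines the points belonging to any one simplex to a set of small volume.

\subsection{Elementary Estimates}
The following lemma describes that set. It is used again in Section~\ref{sec:convex}.

\begin{lemma}\label{lem:box}
(i) Let $h$ be a nonnegative affine function on a simplex with vertices $v_0,\dots,v_k$. Let $w=\sum_ja_jv_j$ be a point of the simplex whose largest barycentric coordinate is $a_0$. Then $a_j|h(v_j)-h(v_0)|\le h(w)$ for $j\in[k]$.

(ii) For $0<b\le L$, the set
\[
Y(b,L)=\{(a,\xi)\in(0,1]\times\R:\ a|\xi|\le b,\ \sqrt a\,|\xi|\le L\}
\]
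has area $4b\,(1+\log(L/b))$.
\end{lemma}
\begin{proof}
For (i), $a_j|h(v_j)-h(v_0)|\le a_jh(v_j)+a_0h(v_0)\le h(w)$. For (ii), integrate $2\min(b/a,L/\sqrt a)$ over $(0,1]$, splitting at $a=(b/L)^2$.
\end{proof}

We also use two classical inequalities for a polynomial $P$ of degree at most $m$ with complex coefficients; see~\cite{borwein}. \emph{Bernstein's inequality} says that if $P$ is univariate and $|P|\le1$ on $[-s,t]$, where $s,t>0$, then $|P'(0)|\le m/\sqrt{st}$. The \emph{growth inequality} says that if $|P|\le1$ on the ball $|z|\le r_0$ in $\C^k$, then $|P(z)|\le\max(1,|z|/r_0)^m$ everywhere. The latter follows from the maximum principle on complex lines through the origin.

\subsection{The Lower Bound}

\begin{theorem}\label{thm:fekete}
Let $K\subset\C^k$ be a polyhedron that is invariant under each of finitely many complex diagonal matrices $A_s$ whose entries have nonpositive real parts. Suppose that real numbers $\kappa_*,\kappa_s$ and numbers $q_j\ge2$, $\Gamma\ge1$ satisfy
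\begin{equation}\label{eq:span}
iI=\kappa_*I+\sum_s\kappa_sA_s,\qquad \sum_s|\kappa_s|\,|\re(A_s)_{jj}|\le\frac{\Gamma}{q_j}\quad(j\in[k]).
\end{equation}
With $q=\max_jq_j$, every triangulation of $K$ has at least $c_k\Gamma^{-k}q_1\cdots q_k/(\log q)^k$ simplices of dimension $k$.
\end{theorem}

\begin{proof}
Fix a triangulation, and let $T_k$ be its number of $k$-simplices. The proof uses an integer $d\to\infty$ and a number $\eta>0$, which is fixed in Step~3 independently of $d$.

\emph{Step 1: An extremal configuration.}
Consider the monomials $z^m$ with $0\le m_j\le dq_j$ for all $j$. Their number $D$ is at least $d^kq_1\cdots q_k$ and is $\mathcal O(d^k)$. Their degrees are at most $kqd$. Let $\Delta(z_1,\dots,z_D)=\det(z_\nu^m)$, and maximize
\[
\log|\Delta(w_1+\eta n_1,\dots,w_D+\eta n_D)|-\frac{d\eta}{2}\sum_{\nu}|n_\nu|^2
\]
over $w_\nu\in K$ and $n_\nu\in\C^k$. The maximum is finite and attained, since $\Delta$ is a nonzero polynomial and $K$ is compact. Let $S_\nu$ be the simplex that contains $w_\nu$ in its relative interior. Among the maximizers, choose one that minimizes $\sum_\nu\dim S_\nu$.

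Put $z_\nu=w_\nu+\eta n_\nu$. Let $P_\nu(z)$ be the determinant with $z_\nu$ replaced by $z$, divided by $\Delta(z_1,\dots,z_D)$. Then $P_\nu(z_\nu)=1$ and $P_\nu(z_\mu)=0$ for $\mu\ne\nu$. Maximality gives
\begin{equation}\label{eq:max}
\log|P_\nu(w+\eta n)|\le\frac{d\eta}{2}\big(|n|^2-|n_\nu|^2\big)\qquad(w\in K,\ n\in\C^k),
\end{equation}
with equality at $(w_\nu,n_\nu)$. Let $\ell_\nu$ be the complex linear form with $\re\ell_\nu=\langle\cdot,n_\nu\rangle$. Differentiating~\eqref{eq:max} in $n$ shows that the complex derivative of $P_\nu$ is
\begin{equation}\label{eq:grad}
P_\nu'(z_\nu)=d\cdot\ell_\nu .
\end{equation}

Every $S_\nu$ has dimension at most $k$. Otherwise its direction space contains a complex line $\C e$. By~\eqref{eq:max}, the polynomial $\zeta\mapsto P_\nu(z_\nu+\zeta e)$ then has a local maximum of its modulus at $0$, so it is constant. We could move $w_\nu$ along $e$ to the relative boundary of $S_\nu$ without changing the objective, contrary to our choice.

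\emph{Step 2: The flow is almost orthogonal to half of the normals.}
By~\eqref{eq:max} with $n=n_\nu$ and by~\eqref{eq:grad}, we have $\langle y,n_\nu\rangle\le0$ for every $y$ in the tangent cone of $K$ at $w_\nu$. In particular, $n_\nu$ is orthogonal to $S_\nu$. This tangent cone is closed, and it is the same at every relative interior point $x$ of $S_\nu$. By invariance it contains $A_sx$. By continuity,
\begin{equation}\label{eq:sign}
-\langle A_sx,n_\nu\rangle\ge0\qquad\text{for all }x\in S_\nu\text{ and all }s .
\end{equation}

Applying $e^{tA_s}$ to all $D$ points multiplies $\Delta$ by $\exp\big(t\sum_m\sum_jm_j(A_s)_{jj}\big)$. Differentiate at $t=0$, use~\eqref{eq:grad}, and take real parts. Since $m_j\le dq_j$,
\[
-\sum_\nu\langle A_sz_\nu,n_\nu\rangle\le D\sum_jq_j|\re(A_s)_{jj}| .
\]
Because $\langle A_sn_\nu,n_\nu\rangle\le0$, the same bound holds with $w_\nu$ in place of $z_\nu$. Hence the nonnegative numbers
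\[
h_\nu=-\sum_s|\kappa_s|\,\langle A_sw_\nu,n_\nu\rangle
\]
have sum at most $k\Gamma D$. At least $D/2$ indices therefore satisfy $h_\nu\le b:=2k\Gamma$.

\emph{Step 3: Few points lie near a complex hyperplane.}
Call a simplex \emph{thin} if it lies in a complex affine hyperplane. Every simplex of dimension less than $k$ is thin. We claim that there are $\rho,\eta>0$ such that, for large $d$, at most $D/4$ of the $w_\nu$ lie within distance $\rho$ of a thin simplex.

Let $K$ contain the ball $|z|\le r_0$. By the growth inequality there is a constant $C_1$, depending only on $K$, $k$, and $q$, such that a polynomial of degree at most $kqd$ that is bounded by $1$ on $K$ is bounded by $C_1^d$ within distance $3$ of $K$. Choose $\theta>0$ so small that, for large $d$, the number of thin simplices times
\[
J:=\lceil\theta d\rceil(kqd+1)^{k-1}
\]
is at most $D/4$. Next choose $\rho\in(0,1/2)$ with $C_1(2\rho)^\theta\le1/2$.

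By~\eqref{eq:max} with $n=0$, the polynomial $\widetilde P_\nu=e^{d\eta|n_\nu|^2/2}P_\nu$ is bounded by $1$ on $K$. The growth inequality at $z_\nu$ gives
\[
|z_\nu-w_\nu|^2\le2kq\eta\,\log\max(1,|z_\nu|/r_0).
\]
As $K$ is bounded, we can now fix $\eta$ so small that $|z_\nu-w_\nu|\le\rho$ for all $d$ and $\nu$.

Suppose more than $J$ of the $w_\nu$ lie within $\rho$ of one complex affine hyperplane $H$. Vanishing to order $\lceil\theta d\rceil$ along $H$ imposes at most $J$ linear conditions on polynomials of degree at most $kqd$. So some combination $P=\sum t_\nu\widetilde P_\nu$ over these indices, with $\max|t_\nu|=1$, vanishes to that order. We have $|P|\le D$ on $K$. Take an index with $|t_\nu|=1$. Then $|P(z_\nu)|\ge1$, and $z_\nu$ is within $2\rho$ of $H$. Apply the Schwarz lemma on the complex unit disc through $z_\nu$ that is centered on $H$ and orthogonal to it:
\[
1\le|P(z_\nu)|\le DC_1^d(2\rho)^{\theta d}\le D\,2^{-d}.
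\]
This is false for large $d$, and the claim follows.

Call $\nu$ \emph{good} if $h_\nu\le b$ and $w_\nu$ is farther than $\rho$ from every thin simplex. At least $D/4$ indices are good. For a good index, $S_\nu$ is a $k$-simplex that is not thin, and $w_\nu$ is farther than $\rho$ from its relative boundary.

\emph{Step 4: Good points lie in a small set.}
Fix a $k$-simplex $S$ that is not thin, and fix one of its vertices $v_0$. Let $\mathc{I}$ be the set of good indices for which $S_\nu=S$ and the largest barycentric coordinate of $w_\nu$ is at $v_0$. Let $v_1,\dots,v_k$ be the other vertices, put $e_j=v_j-v_0$, and let $W$ be the real span of the $e_j$. Since $S$ is not thin, $\C^k=W\oplus iW$. We introduce affine coordinates $(a,\xi)\in\R^k\times\R^k$ on $\C^k$ by
\[
z=v_0+\sum_ja_je_j+\eta n,\qquad n\in W^\perp,\qquad \xi_j=\langle ie_j,n\rangle .
\]
For $z=z_\nu$ with $\nu\in\mathcal I$, we have $n=n_\nu$, and the $a_j$ are barycentric coordinates of $w_\nu$. The remaining one is $a_0\ge1/(k+1)$.

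By~\eqref{eq:span} and $\langle e_j,n_\nu\rangle=0$, we have $\xi_j=\sum_s\kappa_s\langle A_se_j,n_\nu\rangle$. Applying Lemma~\ref{lem:box}(i) to each function in~\eqref{eq:sign} gives
\[
a_j|\xi_j|\le h_\nu\le b .
\]
By~\eqref{eq:max}, the polynomial $t\mapsto P_\nu(z_\nu+te_j)$ is bounded by $1$ on $[-a_j,a_0]$. By~\eqref{eq:grad}, its derivative at $0$ has modulus $d|\xi_j|$. Bernstein's inequality yields
\[
\sqrt{a_j}\,|\xi_j|\le kq\sqrt{k+1}\le L:=b+kq\sqrt{k+1}.
\]
Moreover, the $a_j$ are bounded away from zero independently of $d$. So the points $z_\nu$, $\nu\in\mathcal I$, lie in a fixed compact subset of $Y(b,L)^k$.

\emph{Step 5: Good points are separated.}
Let $\Pi$ be the real orthogonal projection onto $W^\perp$. Then $\|y\|^2=|\Pi y|^2+|\Pi(iy)|^2$ defines a Hermitian norm, because $W\cap iW=\{0\}$. Let $\nu\in\mathcal I$ and $|y|\le\rho$. Then $w_\nu+y-\Pi y\in S$, and~\eqref{eq:max} with $n=n_\nu+\Pi y/\eta$ shows that the holomorphic function $g(y)=P_\nu(z_\nu+y)e^{-d\ell_\nu(y)}$ satisfies
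\[
g(0)=1,\qquad \log|g(y)|\le\frac{d}{2\eta}\|y\|^2 .
\]
Suppose $y=z_\mu-z_\nu$, with $\mu\ne\nu$, has $\|y\|\le\frac12\sqrt{\eta/d}$. For large $d$ we have $2|y|\le\rho$. The function $\zeta\mapsto g(\zeta y)$ is then bounded by $e^{1/2}$ on $|\zeta|\le2$, and it vanishes at $\zeta=1$. Jensen's formula gives $|g(0)|\le e^{1/2}/2<1$, a contradiction. Thus the $\|\cdot\|$-balls of radius $r=\frac14\sqrt{\eta/d}$ about the $z_\nu$, $\nu\in\mathcal I$, are disjoint.

To compute their volume, let $G$ be the Gram matrix of the vectors $\Pi(ie_j)$. For $y=\sum_j(u_j+it_j)e_j$ with real $u,t$, we have $\|y\|^2=u^\top Gu+t^\top Gt$. The displacement $y$ changes $\xi$ by $Gt/\eta$, and it changes $a$ by $u$ plus a linear function of $t$. In the coordinates $(a,\xi)$, each ball therefore has volume
\[
\frac{\pi^kr^{2k}}{k!\,\det G}\cdot\frac{\det G}{\eta^k}=\frac1{k!}\Big(\frac{\pi}{16d}\Big)^k .
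\]
Both $\eta$ and the shape of $S$ have cancelled.

\emph{Step 6: Counting.}
The volume of the $r$-neighborhood of a compact set tends to the volume of that set as $r\to0$. By Steps~4 and~5 and Lemma~\ref{lem:box}(ii),
\[
\limsup_{d\to\infty}d^{-k}|\mathcal I|\le k!\,\Big(\frac{64\,b}{\pi}\big(1+\log(L/b)\big)\Big)^k .
\]
There are at most $(k+1)T_k$ choices of $(S,v_0)$, and at least $d^kq_1\cdots q_k/4$ good indices. Since $b=2k\Gamma$ and $L/b\le1+q\sqrt{k+1}$, the theorem follows.
\end{proof}

\section{Convex Invariant Polytopes}\label{sec:convex}
Condition~\eqref{eq:span} fails for a single matrix with distinct frequencies. For convex polytopes we replace the point count with an integral that has a fixed nonzero value on every body preserved by the undamped flow.

\subsection{A Conserved Integral}
Let $K\subset\R^{2k}$ be a convex body with the origin in its interior. Its \emph{normal cycle} $\Nor K$ is the oriented Lipschitz manifold of pairs $(x,n)$, where $x\in\partial K$ and $n$ is an outer unit normal at $x$. We use the standard fact that the integral of a fixed smooth $(2k-1)$-form over $\Nor K$ is continuous in $K$ for the Hausdorff metric~\cite{hug}. For a real matrix $\Omega$, define
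\[
\Psi(K,\Omega)=\int_{\Nor K}\langle n,x\rangle^{-k}\,\beta\wedge(\mathrm d\beta)^{k-1},\qquad\beta=\langle n,\Omega\,\mathrm dx\rangle .
\]
Then $\Psi$ is jointly continuous, because it is polynomial in $\Omega$ and $\langle n,x\rangle$ is locally bounded away from zero.

\begin{lemma}\label{lem:flux}
If $\Omega$ is skew-symmetric and invertible, and $e^{t\Omega}K=K$ for all $t$, then $|\Psi(K,\Omega)|=(2\pi)^k\sqrt{\det\Omega}$.
\end{lemma}
\begin{proof}
Convolving the gauge of $K$ with a radial mollifier preserves convexity and invariance. By continuity we may therefore assume that $\partial K$ is smooth. Let $\varphi$ be half the square of the gauge. Its Hessian $H$ is bounded on $\R^{2k}\setminus\{0\}$, and $\nabla\varphi=n/\langle n,x\rangle$ on $\partial K$. For any skew-symmetric $Z$, put $\alpha_Z=\langle\nabla\varphi,Z\,\mathrm dx\rangle$. By Stokes' theorem,
\begin{equation}\label{eq:pf}
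\Psi(K,Z)=\int_{\partial K}\alpha_Z\wedge(\mathrm d\alpha_Z)^{k-1}=k!\int_K\Pf(HZ+ZH)\,\mathrm dx .
\end{equation}
The identity $\Omega(H\Omega^{-1}+\Omega^{-1}H)\Omega^\top=-(H\Omega+\Omega H)$ now gives
\begin{equation}\label{eq:inv}
\Psi(K,\Omega)=(-1)^k\det\Omega\;\Psi(K,\Omega^{-1}).
\end{equation}

The right side is independent of $K$, by the usual Chern--Weil argument. Let $X(x)=\Omega x$. On $\partial K$, the form $\alpha=\alpha_{\Omega^{-1}}$ is preserved by the flow of $X$ and satisfies $\alpha(X)=1$. Hence $\iota_X\mathrm d\alpha=0$. Radial projection commutes with the flow, so it carries $\alpha$ to a form on the unit sphere with the same properties. If $\alpha_0,\alpha_1$ are two such forms and $\alpha_t=(1-t)\alpha_0+t\alpha_1$, then
\[
\frac{\mathrm d}{\mathrm dt}\int\alpha_t\wedge(\mathrm d\alpha_t)^{k-1}=k\int(\alpha_1-\alpha_0)\wedge(\mathrm d\alpha_t)^{k-1}=0,
\]
because the last integrand is a form of top degree that is annihilated by the nowhere vanishing field $X$.

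By~\eqref{eq:inv}, we may thus take $K$ to be the unit ball. There $H=I$, and~\eqref{eq:pf} gives $\Psi(K,\Omega)=(2\pi)^k\Pf\Omega$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:convex}
Let $A$ be a real $2k\times2k$ matrix with $|\det A|\ge1$, spectral radius at most $R$, and $|\tr A|\le\varepsilon$, where $0<\varepsilon\le1/2$. Every triangulation of a convex polytope that is invariant under $A$ has at least $c_{k,R}\,(\varepsilon\log(1/\varepsilon))^{-k}$ simplices of dimension $k$.
\end{theorem}
\begin{proof}
Suppose not. Then there is a sequence of examples $(K,A,\varepsilon)$ whose numbers $T_k\ge1$ of $k$-simplices satisfy $T_k(\varepsilon\log(1/\varepsilon))^k\to0$. In particular $\varepsilon\to0$. We suppress the sequence index and write $C$ for constants that do not depend on it.

\emph{Step 1: Normalization.}
After a linear change of coordinates, $\int_Kxx^\top\mathrm dx=\vol(K)I$. Let $u$ be a unit vector, and let $x_0$ maximize $|\langle u,\cdot\rangle|$ on $K$. On the subset $\frac34x_0+\frac14K$, this function is at least half its maximum. It follows that $1\le|\langle u,x_0\rangle|\le C$. Since $0\in K$, the polytopes are uniformly bounded and have width at least $1$.

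Invariance gives $h(x,n):=-\langle n,Ax\rangle\ge0$ on $\Nor K$. By the divergence theorem,
\[
\int_{\partial K}h=-\vol(K)\tr A,\qquad
\int_{\partial K}\langle u,x\rangle^2h=-\vol(K)\big(\tr A+2\langle u,Au\rangle\big).
\]
The second integral lies between $0$ and $C$ times the first, so $|\langle u,Au\rangle|\le C\varepsilon$. Write $A=\Omega+Z$, with $\Omega$ skew-symmetric and $Z$ symmetric. In the Frobenius norm, $\|Z\|\le C\varepsilon$ and $\|\Omega\|^2=\|Z\|^2-\tr A^2\le C$.

Along a subsequence, $K$ converges to a convex body $K_\infty$, and $A$ converges to an invertible skew-symmetric matrix $\Omega_\infty$. The limit flow maps $K_\infty$ into itself and preserves volume, so it preserves $K_\infty$. It therefore fixes the centroid, which must be the origin. Hence $\langle n,x\rangle$ is eventually bounded below on $\Nor K$ by a positive constant. By Lemma~\ref{lem:flux} and continuity, eventually
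\begin{equation}\label{eq:big}
|\Psi(K,\Omega)|\ge1 .
\end{equation}

\emph{Step 2: The integral is carried by $k$-faces.}
For a face $F$, let $\mathcal N(F)$ be its set of outer unit normals. Let $\Theta_j$ be the measure on $\Nor K$ that is the product of Euclidean and spherical volume on $F\times\mathcal N(F)$ for each $j$-face $F$.

The form $\beta\wedge(\mathrm d\beta)^{k-1}$ has degree $k$ in $\mathrm dx$ and degree $k-1$ in $\mathrm dn$, so only $k$-faces contribute to $\Psi$. For a $k$-face $F$ with direction space $W$, let $J_F\le C$ be the absolute determinant, in orthonormal bases, of the pairing $(y,e)\mapsto\langle y,\Omega e\rangle$ on $W^\perp\times W$. On $F\times\mathcal N(F)$, the form has absolute density $(k-1)!\,J_F$ with respect to $\Theta_k$. So~\eqref{eq:big} gives a constant $c>0$ with
\begin{equation}\label{eq:mass}
\int J_F\,\mathrm d\Theta_k\ge2c .
\end{equation}

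\emph{Step 3: The function $h$ is small on average.}
Let $K_r$ be the set of points within distance $r$ of $K$. Under $(x,n)\mapsto x+rn$, the surface measure of $K_r$ is $\sum_jr^{2k-1-j}\Theta_j$. Taking $r=1$ shows that $\Theta_k$ has bounded total mass. The field $\Omega x$ is divergence-free and $\langle n,\Omega n\rangle=0$, so
\[
\sum_jr^{2k-1-j}\int\langle n,\Omega x\rangle\,\mathrm d\Theta_j=0\qquad\text{for all }r>0 .
\]
Each coefficient vanishes, and thus $\int h\,\mathrm d\Theta_k=-\int\langle n,Zx\rangle\,\mathrm d\Theta_k\le C\varepsilon$. By Markov's inequality and~\eqref{eq:mass}, there is a constant $\Lambda$ with
\begin{equation}\label{eq:good}
\int_{\{h\le\Lambda\varepsilon\}}J_F\,\mathrm d\Theta_k\ge c .
\end{equation}

\emph{Step 4: One simplex contributes little.}
Every $k$-face $F$ is a union of $k$-simplices of the triangulation. Fix one, with vertices $v_0,\dots,v_k$, and put $e_j=v_j-v_0$. Let $\mathcal E$ consist of the pairs $(x,n)$ with $x$ in this simplex, $n\in\mathcal N(F)$, $h(x,n)\le\Lambda\varepsilon$, and the largest barycentric coordinate of $x$ at $v_0$. We may assume $J_F>0$.

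Send $(x,n,t)\in\mathcal E\times(0,1]$ to $(a,\xi)$, where $x=v_0+\sum_ja_je_j$ and $\xi_j=\langle tn,\Omega e_j\rangle$. As a map of $(x,tn)$, this is affine with Jacobian $J_F$. By polar coordinates, its image has volume $J_F\Theta_k(\mathcal E)/k$. On the image, $|\xi_j|\le C$. Lemma~\ref{lem:box}(i), applied to $h(\cdot,n)$, gives
\[
a_j|\xi_j|\le a_j|\langle n,Ae_j\rangle|+|\langle n,Ze_j\rangle|\le C\varepsilon .
\]
By Lemma~\ref{lem:box}(ii), $J_F\Theta_k(\mathcal E)\le C(\varepsilon\log(1/\varepsilon))^k$. There are at most $(k+1)T_k$ such sets $\mathcal E$, so the left side of~\eqref{eq:good} tends to zero. This is a contradiction.
\end{proof}

\section{The Product Law and Its Sharpness}\label{sec:sharp}
We now combine the preceding sections. We then construct networks with the same exponents.

\subsection{Lower Bounds for Networks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
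Let $K$ be given by Lemma~\ref{lem:lin}. In each case we choose a real $A$-invariant subspace $E$ of dimension $2k$. By Proposition~\ref{prop:flags}, $K\cap E$ has a triangulation whose number of $k$-simplices satisfies
\begin{equation}\label{eq:count}
T_k\le2^{2k+2}M\big(2\log_2(2M)\big)^{2k}.
\end{equation}

(a) Let $E$ be spanned by the real and imaginary parts of the $k$ eigenvectors. We can identify $E$ with $\C^k$ so that $A|_E=\lambda_1I$. Then $iI=(\delta_1I+A|_E)/\omega_1$. Theorem~\ref{thm:fekete} applies with $q_j=Q$ and $\Gamma=1$, and gives $T_k\ge c_kQ^k/(\log Q)^k$.

(b) Form $E$ in the same way from the eigenvectors of $\lambda_1,\dots,\lambda_k$. Since $K$ does not depend on the dynamics, $K\cap E$ is invariant under $A$ and under every $A^{(j)}$. On $E=\C^k$ these matrices are diagonal, with the same real parts $-\delta_l$, and
\[
iI=\sum_j\frac{A^{(j)}-A}{\gamma\omega_j},\qquad \sum_j\frac{2\delta_l}{\gamma\omega_j}\le\frac{2kR}{\gamma Q_l}.
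\]
Theorem~\ref{thm:fekete}, with $q_j=Q_j$ and $\Gamma=2kR/\gamma$, gives $T_k\ge c_k(\gamma/R)^kQ_1\cdots Q_k/(\log Q)^k$.

(c) The real Schur form provides $E$ on which $A$ has the eigenvalues $\lambda_j,\bar\lambda_j$, $j\in[k]$. The set $K\cap E$ is convex. Rescale time so that $\min_j\omega_j=1$. Then $A|_E$ has determinant at least $1$, spectral radius at most $2R$, and absolute trace at most $\varepsilon=2kR/Q_{\min}$. If $\varepsilon>1/2$, then $Q_{\min}$ is bounded in terms of $k$ and $R$, and the claim follows from $M\ge1$. Otherwise Theorem~\ref{thm:convex} gives $T_k\ge c_{k,R}Q_{\min}^k/(\log Q_{\min})^k$.

In (a) and (b), the claim is immediate if $M\ge Q^k$. If $M<Q^k$, then $\log(2M)\le(k+1)\log Q$, and the claim follows from~\eqref{eq:count}. The same argument with $Q_{\min}$ completes (c).
\end{proof}

\begin{remark}[Origin Exclusion]
Numerical verifiers skip a small hole around the origin~\cite{hyperlyve}. For linear dynamics this does not avoid the bounds. Suppose $V$ is nonincreasing along trajectories outside the hole, and some sublevel set of $V$ in $\B$ contains the hole and avoids $\partial\B$. That set is invariant, and it can replace the set from Lemma~\ref{lem:lin}. In (b) this must hold for each of the linear systems, and in (c) the set must be convex.
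\end{remark}

\subsection{Matching Networks}
The following construction combines polygonal Lyapunov norms~\cite{kiendl,blanchini} with the folding of regular polygons due to Ben-Tal and Nemirovski~\cite{bental}.

\begin{proposition}\label{prop:upper}
Suppose Assumption~\ref{as:dyn} holds, and let $Q_1,\dots,Q_m$ be the ratios of all modes of $A$. There is a ReLU network $V$ that is a norm, satisfies $D_f^+V<0$ on a punctured neighborhood of the origin, and has
\begin{enumerate}
\item[(i)] at most $8^p\prod_j(1+Q_j)$ activation regions;
\item[(ii)] at most $2p+32\sum_j(1+Q_j)$ affine pieces;
\item[(iii)] $\mathcal O\big(p+\sum_j\log(1+Q_j)\big)$ neurons.
\end{enumerate}
If $A$ is diagonalizable, then $V$ can be chosen $\gamma$-tolerant for every $\gamma\le1$.
\end{proposition}
\begin{proof}
By rescaling a real Jordan basis, choose coordinates $(z,y)\in\C^m\times\R^{p-2m}$ in which $A$ is its diagonal part $A_0$ plus an arbitrarily small matrix. Let $n_j$ be the power of two in $[16(1+Q_j),32(1+Q_j))$. Define
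\[
\|z_j\|_j=\max_{l\in[n_j]}\re\big(e^{-(2l+1)\pi i/n_j}z_j\big),\qquad V=\max\{\|z_1\|_1,\dots,\|z_m\|_m,|y_1|,\dots,|y_{p-2m}|\}.
\]
Thus $V$ is a maximum of unit linear forms, whose number is bounded as in (ii).

Where a form $\re(e^{-i\phi}z_j)$ attains $V$, we have $|\im(e^{-i\phi}z_j)|\le\tan(\pi/n_j)V\le V/(4Q_j)$. Its derivative along $A_0$ is then at most $-\delta_jV/2$, even if $\omega_j$ is increased up to $2\omega_j$. Where $\pm y_l$ attains $V$, its derivative is a negative eigenvalue times $V$. These estimates survive the small off-diagonal part and the remainder $f(x)-Ax=o(|x|)$. Since $D_f^+V$ is the largest derivative of an attaining form, the decrease and tolerance claims follow.

To compute $\|z\|_j$ with $n_j=2^r$, let $F(u)=\re u+i|\im u|$, which takes four neurons. Put $u_0=z$ and $u_{s+1}=F(e^{-i\pi/2^s}u_s)$ for $0\le s<r$. These folds map each of the $n_j$ sectors between consecutive multiples of $2\pi/n_j$ isometrically onto the first. Hence $\|z\|_j=\re(e^{-i\pi/n_j}u_r)$. The neurons carrying real parts switch only at $s=0$, on the imaginary axis, so the activation regions are exactly these sectors.

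The absolute values and pairwise maxima require fewer than $2p-3m$ further cuts, each of which at most doubles the number of regions. This proves (iii). It also gives $M\le2^{2p-3m}\prod_jn_j$, which implies (i).
\end{proof}

Fix $p$, $R$, and $\gamma$, and suppose the modes in Assumption~\ref{as:modes} are all those with ratio at least $2$. Then parts (a) and (b) of Theorem~\ref{thm:main} are optimal up to a factor $\mathcal O((\log Q)^{3k})$. So is part (c) when $Q/Q_{\min}$ is bounded.

\begin{corollary}\label{cor:sep}
Fix $k$, and consider $\dot z=(i-1/Q)z$ on $\C^k=\R^{2k}$ as $Q\to\infty$. The least number of activation regions of a ReLU weak Lyapunov function is $Q^{k+o(1)}$, although there is one with $\mathcal O(kQ)$ affine pieces. The least number of neurons is at least $(1-o(1))k\log_2Q$ and is $\mathcal O(k\log Q)$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main}(a), Proposition~\ref{prop:upper}, and $M\le2^N$.
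\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
In fixed dimension and for comparable frequencies, we determined up to logarithms the number of activation regions that a ReLU Lyapunov function needs in three settings: identical independent modes, frequency-tolerant certificates with a diagonalizable Jacobian, and convex certificates with comparable ratios. In each setting the answer is the product of the frequency-to-decay ratios. A verifier that visits every activation pattern must do this much work, whatever architecture and training procedure are used. The bounds do not apply to methods that avoid such enumeration. For example, the function in Proposition~\ref{prop:upper} can be checked with one inequality for each of its affine pieces.

The main open case is a nonconvex certificate for a single system with distinct frequencies. We also do not know whether part (c) holds with $Q_1\cdots Q_k$ in place of $Q_{\min}^k$, or whether the logarithmic losses and the dependence on $R$ can be removed.

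\end{document}
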